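# Covering and Minimum Enclosing Balls in Hyperbolic Geometry at Euclidean Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We improve the $O(\frac{dn}{\epsilon^2}\log\frac1\epsilon)$-time $(1+\epsilon)$-approximation of the minimum enclosing hyperbolic ball, due to Nielsen and Hadjeres, to randomized time $\tilde O(dn+\min\{n,d,1/\eta\}^{5/2})$. Here $R^*$ is the optimal radius and $\eta=\min\{1,\epsilon\max\{1,R^*\}\}\ge\epsilon$. The bound follows from reductions in both directions between the hyperbolic problem at accuracy $\epsilon$ and the Euclidean problem at accuracy $\Theta(\eta)$. We also give a fixed-radius covering algorithm whose worst-case number of iterations is exactly optimal, and show that the optimal core-set size is $\lceil\tanh R^*/\tanh(\epsilon R^*)\rceil$. A faster hyperbolic $k$-center clustering follows.

## 1 Introduction and prior work

The minimum enclosing ball of $n$ points in a metric space is found by minimizing the distance from a center to the farthest point. In $\mathbb R^d$, a $(1+\epsilon)$-approximation is determined by a core-set of $\lceil1/\epsilon\rceil$ points [3]. It can be computed in $O(dn/\epsilon)$ time [23], and considerably faster by methods that exploit the linear structure [20, 1, 7].

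This article concerns hyperbolic space of arbitrary dimension $d$ and curvature $-1$. Following a general Riemannian algorithm [2], Nielsen and Hadjeres [16] solved the fixed-radius covering problem in $4/\epsilon^2$ iterations and the minimum enclosing ball problem in $O(\epsilon^{-2}\log\frac1\epsilon)$ iterations, each of cost $O(dn)$.

Later work in nonpositive curvature lowered the number of iterations to $O(1/\epsilon^2)$ [15] and then to $O(1/\epsilon)$ [9, 12]. The resulting $O(dn/\epsilon)$ is the best bound we know that is linear in $dn$ and uniform in $R^*$. Criscitiello and Kim [9, Sect. 5] also showed that hyperbolic curvature speeds up subgradient methods at large radii. Interior-point methods [14] depend logarithmically on $1/\epsilon$, but their bound includes $O(nR^{*2})$ Newton steps. Hyperbolic core-sets of dimension-dependent size appear in [18].

Let $0<\epsilon\le1$ and
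$$\eta:=\min\{1,\ \epsilon\max\{1,R^*\}\}.$$
We prove the following.

- The hyperbolic problem reduces to the Euclidean one at accuracy $\Theta(\eta)$, and conversely (Propositions 2 and 3).
- It can therefore be solved in deterministic time $O(dn\sqrt{\log(n)/\eta})$ and in randomized time $\tilde O(dn+\min\{n,d,1/\eta\}^{5/2})$ (Proposition 4, our main result).
- Covering with radius $r$ takes at most $2\min\{1+\frac1\epsilon,\frac1{\epsilon r}\}+2\log(1+\frac1\epsilon)$ iterations. In high dimension, no deterministic method that learns the input through uncovered points can save a single iteration over ours in the worst case (Proposition 1).
- The worst-case core-set size is exactly $\lceil\tanh R^*/\tanh(\epsilon R^*)\rceil$ (Proposition 5).

Arithmetic operations and elementary functions on reals have unit cost. The notation $\tilde O$ hides factors polylogarithmic in $n$, $d$ and the inverse accuracy, but no factor growing with $R^*$. The running times rely on published Euclidean solvers, and we do not claim that the exponent $5/2$ is optimal.

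Section 2 sets up two closed-form operations. Section 3 uses them for (i) covering balls and (ii) minimum enclosing balls. Section 4 treats core-sets and clustering.

## 2 Geodesic updates and Euclidean lifts in the Poincaré ball model

We write $\operatorname{ch},\operatorname{sh},\operatorname{th}$ for the hyperbolic functions. The distance $\rho$ on the open unit ball $\mathbb B^d$ is defined by
$$\operatorname{sh}\frac{\rho(p,q)}2=\frac{\|p-q\|}{\sqrt{(1-\|p\|^2)(1-\|q\|^2)}}.\tag{1}$$
The hyperbolic translation $T_c$ is an isometry sending $0$ to $c$, with inverse $T_{-c}$. The $\alpha$-midpoint $p\#_\alpha q$ is the point of the segment $[p,q]$ at distance $\alpha\rho(p,q)$ from $p$. Both take $O(d)$ time to evaluate [19, 16].

If two sides $u,v$ of a triangle enclose the angle $\theta$, the third side $w$ satisfies
$$\operatorname{ch}w=\operatorname{ch}u\operatorname{ch}v-\operatorname{sh}u\operatorname{sh}v\cos\theta.\tag{2}$$
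Let $m\in[a,b]$, $u=\rho(a,m)$ and $v=\rho(m,b)$. Applying (2) to the two supplementary angles at $m$ gives, for every $x$,
$$\operatorname{sh}(u+v)\operatorname{ch}\rho(x,m)=\operatorname{sh}v\operatorname{ch}\rho(x,a)+\operatorname{sh}u\operatorname{ch}\rho(x,b).\tag{3}$$

For a finite set $S$, let $\rho(x,S)=\max_{p\in S}\rho(x,p)$. This function has a unique minimizer $c_S$, the *center* of $S$, and its minimum $R_S$ is the *radius* of $S$. If $R_S>0$, the unit vectors at $c_S$ pointing to the farthest points of $S$ contain $0$ in their convex hull [16, Lemma 2]. One of them thus makes a non-acute angle with any given direction, and (2) yields, as in [16, Prop. 2],
$$\operatorname{ch}\rho(x,S)\ge\operatorname{ch}R_S\operatorname{ch}\rho(x,c_S).\tag{4}$$

**Definition 1.** *A pair $(c,\ell)$ with $\ell\ge0$ is a certificate for $S$ if $\operatorname{ch}\rho(x,S)\ge\operatorname{ch}\ell\operatorname{ch}\rho(x,c)$ for all $x\in\mathbb B^d$.*

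Every certificate has $\ell\le R_S$, and $(c_S,R_S)$ is a certificate by (4).

**Lemma 1.** *For $D>\ell\ge0$ there is a unique $\ell'=\varphi(\ell,D)\in(\ell,D)$ such that*
$$\operatorname{ch}\ell'=\operatorname{ch}\ell\operatorname{ch}(D-\ell'),\quad\text{that is,}\quad\operatorname{th}\ell'=\frac{\operatorname{ch}D-1/\operatorname{ch}\ell}{\operatorname{sh}D}.\tag{5}$$
*It increases with $\ell$ and with $D$. If $(c,\ell)$ is a certificate for $S$, $\rho(c,p)=D$ and $c'=c\#_{1-\ell'/D}\,p$, then $(c',\ell')$ is a certificate for $S\cup\{p\}$.*

*Proof.* The function $t\mapsto\operatorname{ch}t-\operatorname{ch}\ell\operatorname{ch}(D-t)$ increases on $[\ell,D]$ from a negative to a positive value, and it decreases with $\ell$ and $D$. This gives existence, uniqueness and monotonicity. Expanding $\operatorname{ch}(D-\ell')$ gives the second formula.

Fix $x$ and let $F=\operatorname{ch}\rho(x,S\cup\{p\})$. By (3) and (5),
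$$\operatorname{sh}D\operatorname{ch}\rho(x,c')\le F\Big(\frac{\operatorname{sh}\ell'}{\operatorname{ch}\ell}+\operatorname{sh}(D-\ell')\Big)=F\,\frac{\operatorname{sh}D}{\operatorname{ch}\ell'}.\qquad\square$$

The smallest Euclidean ball around points of $\mathbb B^d$ may leave $\mathbb B^d$ [16], so we apply Euclidean solvers to a different point set. As in hyperbolic Voronoi diagrams [17], the link is the power distance.

**Definition 2.** *Let $S=\{p_1,\dots,p_n\}$ and $r=\rho(0,S)>0$. Write $p_i=\|p_i\|u_i$ with $\|u_i\|=1$, and set*
$$\rho_i=\rho(0,p_i),\quad w_i=\operatorname{ch}\rho_i+\operatorname{ch}r,\quad a_i=\frac{\operatorname{sh}\rho_i}{w_i}u_i,\quad s_i=\frac{\operatorname{sh}r}{w_i},\quad\sigma=\frac{\operatorname{sh}r}{1+\operatorname{ch}r}\ge s_i.$$
*The lift of $S$ consists of the points $\big(a_i,\pm\sqrt{\sigma^2-s_i^2}\big)\in\mathbb R^{d+1}$.*

**Lemma 2.** *Let $\pi_i(z)=\|z-a_i\|^2-s_i^2$ and $\pi=\max_i\pi_i$. Then $\pi_i>0$ outside $\mathbb B^d$, and for $z\in\mathbb B^d$,*
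$$\pi_i(z)=\frac{1-\|z\|^2}{w_i}\big(\operatorname{ch}\rho(z,p_i)-\operatorname{ch}r\big).\tag{6}$$
*If $(z,h)$ is the center of a $(1+\delta)$-approximate Euclidean minimum enclosing ball of the lift, with $\delta\le1$, then $\pi(z)\le\min\pi+3\delta\sigma^2$.*

*Proof.* The first claim holds because $\|a_i\|+s_i=(\operatorname{sh}\rho_i+\operatorname{sh}r)/w_i<1$.

We have $\operatorname{ch}\rho(0,z)=\frac{1+\|z\|^2}{1-\|z\|^2}$ and $\operatorname{sh}\rho(0,z)=\frac{2\|z\|}{1-\|z\|^2}$. So (2) gives
$$(1-\|z\|^2)(\operatorname{ch}\rho(z,p_i)-\operatorname{ch}r)=w_i\|z\|^2-2\operatorname{sh}\rho_i\langle u_i,z\rangle+\operatorname{ch}\rho_i-\operatorname{ch}r.$$
Since $\|a_i\|^2-s_i^2=(\operatorname{ch}\rho_i-\operatorname{ch}r)/w_i$, this is (6).

The largest squared distance from $(z,h)$ to the lift is at least $\sigma^2+\pi(z)$, with equality when $h=0$. The Euclidean radius $E$ of the lift therefore satisfies $E^2=\sigma^2+\min\pi$, and $E\le\sigma$ since $\pi(0)=0$. Hence $\pi(z)\le(1+\delta)^2E^2-\sigma^2\le\min\pi+3\delta\sigma^2$. $\square$

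## 3 Approximation algorithms: Covering balls and minimum enclosing balls

From now on, $P=\{p_1,\dots,p_n\}\subset\mathbb B^d$ has center $c^*$ and radius $R^*>0$. We use the terminology of [16].

**Definition 3.** *A point $c$ is the center of a $(1+\epsilon)$-approximation of* EHB$(P,r)$ *if $\rho(c,P)\le(1+\epsilon)r$, and of* MEHB$(P)$ *if this holds with $r=R^*$.*

### 3.1 An optimal $(1+\epsilon)$-approximation of an enclosing ball of fixed radius

Let $r\ge R^*$. Algorithm 1 moves towards an arbitrary uncovered point, as in [16], but takes its step length from a certificate. This is a hyperbolic counterpart of the Frank–Wolfe line search of [23].

**Algorithm 1.** $(1+\epsilon)$-approximation of EHB$(P,r)$

```
1: c := p_1;  ℓ := 0
2: while some p ∈ P has ρ(c,p) ≥ (1+ε)r do
3:     ℓ := φ(ℓ, ρ(c,p))
4:     c := c #_α p, where α = 1 − ℓ/ρ(c,p)
5: return c
```

Let $D=(1+\epsilon)r$, $\bar\ell_0=0$ and $\bar\ell_{t+1}=\varphi(\bar\ell_t,D)$. Define $N(r,\epsilon)=\max\{t:\bar\ell_t\le r\}$.

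A *proposal algorithm* knows only $r$, $\epsilon$ and $p_1$ at the start, and proposes centers until one is accepted. A proposal is rejected if some point of $P$ is at distance at least $D$ from it. An adversary then reveals one such point.

**Proposition 1.** *Algorithm 1 returns the center of a $(1+\epsilon)$-approximation of* EHB$(P,r)$ *after at most*
$$N(r,\epsilon)\le\frac{2\operatorname{th}((1+\epsilon)r)}{\epsilon r}+2\log\Big(1+\frac1\epsilon\Big)\tag{7}$$
*iterations. If $d\ge N(r,\epsilon)$, every deterministic proposal algorithm can be forced into $N(r,\epsilon)$ rejections on some set of radius at most $r$.*

*Proof.* By Lemma 1 and induction, the pair $(c,\ell)$ after $t$ iterations is a certificate for a subset of $P$, and $\bar\ell_t\le\ell\le R^*\le r<D$. So every update is defined, and $t\le N(r,\epsilon)$.

We now prove (7). Let $\tau=\operatorname{th}D$, $y_t=\operatorname{ch}D/\operatorname{ch}\bar\ell_t$ and $g_t=\log y_t>0$. Using $1/\operatorname{ch}^2=1-\operatorname{th}^2$, equation (5) becomes
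$$y_{t+1}^2=y_t^2-(y_t-1)^2/\tau^2.$$
Divide by $y_t^2$ and apply Bernoulli's inequality $1-a/\tau^2\le(1-a)^{1/\tau^2}$ with $a=(1-e^{-g_t})^2$. This gives
$$2\tau^2(g_t-g_{t+1})\ge g_t-\log(2-e^{-g_t})\ge\frac{g_t^2}{1+g_t}.$$
The last step uses $\log(2-e^{-g})\le g/(1+g)$. Both sides of this inequality vanish at $0$, and their derivatives satisfy $1/(2e^g-1)\le1/(1+g)^2$.

The function $(1+g)/g^2$ is decreasing, so its integral over $[g_{t+1},g_t]$ is at least $1/(2\tau^2)$. If $\bar\ell_t\le r$, then $g_t\ge g_*:=\int_r^D\operatorname{th}s\,ds$. Summing over the first $t$ steps yields
$$t\le2\tau^2\Big(\frac1{g_*}-\frac1{g_0}+\log\frac{g_0}{g_*}\Big),\qquad g_0=\int_0^D\operatorname{th}s\,ds.$$
Since $\operatorname{th}$ is increasing, $g_0\le\tau D$ and $g_0/g_*\le D/(D-r)=1+1/\epsilon$. Since it is concave, $g_*\ge\tau(D^2-r^2)/(2D)$. Thus
$$\tau^2\Big(\frac1{g_*}-\frac1{g_0}\Big)\le\frac{\tau(D^2+r^2)}{D(D^2-r^2)}\le\frac{\tau}{D-r},$$
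which proves (7).

For the lower bound we use the classical adversary that answers in a fresh orthogonal direction. After $t$ rejections, it holds a totally geodesic subspace $H_t$ of dimension $d-t$ and a point $c_t\in H_t$ such that
$$\operatorname{ch}\rho(x,p)=\operatorname{ch}\bar\ell_t\operatorname{ch}\rho(x,c_t)\quad\text{for all }x\in H_t\text{ and all revealed }p.\tag{8}$$
Initially $H_0=\mathbb B^d$, and $c_0=p_1$ is the only revealed point.

Let $t<N(r,\epsilon)$ and let $q$ be the next proposal. Choose a ray of $H_t$ from $c_t$ making a non-acute angle with $[c_t,q]$, or any ray if $q=c_t$. Reveal the point $p$ at distance $D$ along this ray. By (2), $\rho(q,p)\ge D$.

Let $c_{t+1}\in[c_t,p]$ be at distance $\bar\ell_{t+1}$ from $p$. Let $H_{t+1}$ be the hyperplane of $H_t$ orthogonal to the ray at $c_{t+1}$. For $x\in H_{t+1}$, (2) gives
$$\operatorname{ch}\rho(x,p)=\operatorname{ch}\bar\ell_{t+1}\operatorname{ch}\rho(x,c_{t+1}),\qquad\operatorname{ch}\rho(x,c_t)=\operatorname{ch}(D-\bar\ell_{t+1})\operatorname{ch}\rho(x,c_{t+1}).$$
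With (5), this proves (8) for $t+1$. After $N=N(r,\epsilon)$ rejections, all revealed points are at distance $\bar\ell_N\le r$ from $c_N$. We take them as $P$. $\square$

For $\epsilon=0.01$, the bound $4/\epsilon^2$ is $40000$. Inequality (7) gives at most $211$ iterations for every $r$, and at most $19$ for $r\ge20$.

### 3.2 Equivalence of MEHB($P$) with the Euclidean problem

We measure the error of a center by
$$G(c)=\frac{\operatorname{ch}\rho(c,P)-\operatorname{ch}R^*}{\operatorname{ch}R^*-1}.$$
Algorithm 2 starts with Handler's rule for trees [13], which is known to approximate centers of Gromov hyperbolic spaces [8]. Its loop is in the spirit of generalized fractional programming [10]. What has to be proved is that the starting error and the contraction rate are independent of $R^*$, even with inexact Euclidean solutions.

**Algorithm 2.** $(1+\epsilon)$-approximation of MEHB$(P)$

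```
1: a := a point of P farthest from p_1;  b := a point of P farthest from a
2: c := a #_{1/2} b;  γ := 8;  η' := min{1, ε max{1, ρ(a,b)/2}}
3: while γ > η' do
4:     γ := 11γ/12;  δ := γ/324
5:     (z,h) := center of a (1+δ)-approximate Euclidean minimum
                enclosing ball of the lift of T_{-c}(P)
6:     if ‖z‖ < 1 and ρ(T_c(z),P) < ρ(c,P) then c := T_c(z)
7: return c
```

**Lemma 3.** *Throughout Algorithm 2, $G(c)\le8$ and $\operatorname{ch}\rho(c,P)\le5\operatorname{ch}R^*$.*

*Proof.* Since $\rho(c,P)$ never increases, it suffices to consider $c=a\#_{1/2}b$. Let $s=\operatorname{sh}(\rho/2)$. By (1), $s$ inherits Ptolemy's inequality from the Euclidean distance. For $p\in P$,
$$s(b,p)s(p_1,a)\le s(p_1,b)s(a,p)+s(p_1,p)s(a,b)\le2s(p_1,a)s(a,b).$$
Hence $s(b,p)\le2s(a,b)$.

Let $C=\operatorname{ch}(\rho(a,b)/2)\le\operatorname{ch}R^*$. Then $\operatorname{ch}\rho(a,p)\le1+2(C^2-1)$ and $\operatorname{ch}\rho(b,p)\le1+8(C^2-1)$. By (3),
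$$\operatorname{ch}\rho(c,p)=\frac{\operatorname{ch}\rho(a,p)+\operatorname{ch}\rho(b,p)}{2C}\le5C-\frac4C\le\min\{5C,\ 1+9(C-1)\}.\qquad\square$$

**Lemma 4.** *If $\delta\le G(c)/324$ in step 5, then $z\in\mathbb B^d$ and $G(T_c(z))\le\frac{11}{12}G(c)$.*

*Proof.* After applying $T_{-c}$, we may assume $c=0$. Let $r=\rho(0,P)$ and $\Gamma=\operatorname{ch}r-\operatorname{ch}R^*>0$.

By (4) and Lemma 3, $\operatorname{ch}\rho(0,c^*)\le5$. Hence $1-\|c^*\|^2=2/(1+\operatorname{ch}\rho(0,c^*))\ge1/3$. Since $w_i\le2\operatorname{ch}r$, (6) gives
$$\pi(c^*)\le-\frac{\Gamma}{6\operatorname{ch}r}.$$
As $G(0)\le8$, we also have
$$3\delta\sigma^2=3\delta\,\frac{\operatorname{ch}r-1}{\operatorname{ch}r+1}\le\frac{27\delta(\operatorname{ch}R^*-1)}{\operatorname{ch}r}\le\frac{\Gamma}{12\operatorname{ch}r}.$$
Lemma 2 now gives $\pi(z)\le-\Gamma/(12\operatorname{ch}r)<0$, so $z\in\mathbb B^d$. Using (6) again, with $w_i\ge\operatorname{ch}r$, we obtain $\operatorname{ch}r-\operatorname{ch}\rho(z,p_i)\ge\Gamma/12$ for every $i$. $\square$

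**Proposition 2.** *Algorithm 2 returns the center of a $(1+\epsilon)$-approximation of* MEHB$(P)$. *It makes $O(\log(2/\eta))$ Euclidean calls, each on at most $2n$ points of $\mathbb R^{d+1}$, with $O(dn)$ further work per call. The accuracies $\delta$ decrease geometrically and are all at least $\eta/710$.*

*Proof.* We check that $G(c)\le\gamma$ holds at each test in step 3. Initially this is Lemma 3. If it still holds after step 4, then step 6 preserves it. Otherwise $\delta<G(c)/324$, and Lemma 4 restores it.

Since $R^*\le\rho(a,b)\le2R^*$, we have $\eta/2\le\eta'\le\eta$. This bounds the number of calls and gives $\delta\ge\frac{11}{12}\cdot\frac{\eta}{2\cdot324}\ge\frac\eta{710}$.

At the end, $G(c)\le\eta$. By convexity,
$$\frac{\operatorname{ch}((1+\epsilon)R^*)-\operatorname{ch}R^*}{\operatorname{ch}R^*-1}\ge\frac{\epsilon R^*\operatorname{sh}R^*}{\operatorname{ch}R^*-1}=\frac{\epsilon R^*}{\operatorname{th}(R^*/2)}\ge\epsilon\max\{2,R^*\}\ge\eta.$$
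Therefore $\rho(c,P)\le(1+\epsilon)R^*$. $\square$

The classical embedding of Euclidean space as a horosphere gives the converse.

**Proposition 3.** *Let a finite set $X\subset\mathbb R^d$ have Euclidean radius $E>0$, and let $P=X\times\{1\}$ in the upper half-space model of dimension $d+1$. Then $\operatorname{sh}R^*=E$. If $\epsilon R^*\le1$ and $(x,h)$ is the center of a $(1+\epsilon)$-approximation of* MEHB$(P)$, *then $X$ lies within Euclidean distance $(1+7\eta)E$ of $x$.*

*Proof.* Let $e(x)=\max_{y\in X}\|x-y\|$. The half-space distance formula [19] gives
$$\operatorname{ch}\rho((x,h),P)=\frac{e(x)^2+h^2+1}{2h}.$$
The minimum over $h>0$ is $\sqrt{1+e(x)^2}$. Thus $\operatorname{sh}R^*=E$ and $e(x)\le\operatorname{sh}\rho((x,h),P)$. By concavity of $\log\operatorname{sh}$ and the bound $R\coth R\le1+R$,
$$\frac{e(x)}E\le\frac{\operatorname{sh}((1+\epsilon)R^*)}{\operatorname{sh}R^*}\le\exp(\epsilon(1+R^*))\le\exp(2\eta)\le1+7\eta.\qquad\square$$

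One pass over $X$ determines $E$ within a factor $2$. For any prescribed $R>0$, we can thus rescale $X$ so that $\frac12\operatorname{sh}R\le E\le\operatorname{sh}R$, which gives $R/2\le R^*\le R$. So $\eta$ is the right accuracy parameter at every scale of the radius.

### 3.3 A $(1+\epsilon)$-approximation of MEHB($P$) with a nearly linear leading term

We use the following published results. Each randomized one succeeds with at least constant probability.

- **(A)** A $(1+\delta)$-approximate minimum enclosing ball of $n$ points of $\mathbb R^d$ can be found in deterministic time $O(dn\sqrt{\log(n)/\delta})$ ([20], [1, Thm. D.2]), and in randomized time $\tilde O(dn+n\sqrt{d/\delta})$ [1, Sect. 4].
- **(B)** For $A\in\mathbb R^{M\times m}$ and $e\in\mathbb R^M$ with entries bounded by $W$, a minimizer of $\|Ay-e\|_1$ up to additive error $\nu$ can be found in randomized time $\tilde O((Mm+m^{5/2})\log(W/\nu))$ [6, Thm. 1.2].
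- **(C)** For $A\in\mathbb R^{d\times n}$ with $d\ge n$, a subsampled randomized Hadamard transform gives, in time $\tilde O(dn)$, a matrix $U$ with $\tilde O(n)$ rows such that $\|Av\|^2\le\|Uv\|^2\le2\|Av\|^2$ for all $v$ [21, Sect. 2.1].

We boost success probabilities by repeating a run and keeping the best objective value. The next lemma assembles (B) and (C) by standard techniques. Its polyhedral approximation of squares follows Ben-Tal and Nemirovski [5] and Yarotsky [22].

**Lemma 5.** *A $(1+\delta)$-approximate Euclidean minimum enclosing ball of $q_1,\dots,q_n\in\mathbb R^d$ can be found with high probability in time $\tilde O(dn+\min\{n,d\}^{5/2})$.*

*Proof.* Consider feasible programs with $m$ variables and $M$ linear inequalities, which include the bounds $[-1,1]$ on all variables. Assume polynomially bounded coefficients. Call a point a *$\nu$-solution* if its value is at most $\mathrm{opt}+\nu$ and it violates each inequality by at most $\nu$, where $\nu\le1$.

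*Linear objectives.* To minimize $\langle g,y\rangle$ subject to $Ay\le e$, let $V(y)=\sum_i\max\{0,(Ay-e)_i\}$, $B=\|g\|_1$ and $\Lambda=B+(2B+\nu)/\nu$. Then
$$\langle g,y\rangle+\Lambda V(y)=\tfrac\Lambda2\|Ay-e\|_1+\psi(y)$$
with $\psi$ affine. Choose a polynomially bounded $K$ with $\psi+K\ge0$ on $[-1,1]^m$, and replace $\psi$ by $|\psi+K|-K$. This never decreases the function and leaves it unchanged on the box.

By (B), we find $y$ with $\langle g,y\rangle+\Lambda V(y)\le\mathrm{opt}+\nu$. Since $\|y\|_\infty\le1+V(y)$ and $\mathrm{opt}\le B$, we get $(\Lambda-B)V(y)\le2B+\nu$, that is, $V(y)\le\nu$. So a $\nu$-solution costs $\tilde O(Mm+m^{5/2})$.

*Squares.* Suppose the objective also contains terms $y_0^2$, where $y_0$ is a variable. For each such term, add variables $y_1,\dots,y_J\in[-1,1]$ and constraints $\pm2y_{j-1}\le1+y_j$. Replace $y_0^2$ by the left side of the identity
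$$\sum_{j=1}^J\frac{1+2y_j}{4^j}=y_0^2-\frac{y_J^2}{4^J}+\sum_{j=1}^J\frac{(1+y_j)^2-4y_{j-1}^2}{4^j}.$$
The feasible choice $y_j=2|y_{j-1}|-1$ makes this at most $y_0^2$. If the constraints hold up to $\nu'\le1$, each numerator in the last sum is at least $-7\nu'$. The expression is then at least $y_0^2-4^{1-J}-3\nu'$. Taking $\nu'=\nu/(8m)$ and $J=O(\log(m/\nu))$, we again obtain a $\nu$-solution in time $\tilde O(Mm+m^{5/2})$.

Now translate and scale the points so that $q_1=0$ and $\max_i\|q_i\|=1/2$. Their radius $E$ lies in $[1/4,1/2]$, and their center $x^*$ has norm at most $1/2$.

*Case $d\le n$.* Minimize $\|x\|^2+v$ over $[-1,1]^{d+1}$ subject to $\|q_i\|^2-2\langle q_i,x\rangle\le v$ for all $i$. The optimum is $E^2$. A $\delta/16$-solution satisfies $\max_i\|x-q_i\|^2\le E^2+\delta/8\le(1+\delta)^2E^2$.

*Case $n<d$.* Let $A$ have columns $q_i$, and let $\lambda^*$ minimize $f(\lambda)=\|A\lambda\|^2-\sum_i\lambda_i\|q_i\|^2$ over the probability simplex. This is the usual dual problem, so $x^*=A\lambda^*$ [23]. First-order optimality gives $\|A\lambda-x^*\|^2\le f(\lambda)-f(\lambda^*)$ on the simplex.

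With $U$ from (C), put
$$F_\lambda(\mu)=f(\lambda)+\langle\nabla f(\lambda),\mu-\lambda\rangle+\|U(\mu-\lambda)\|^2.$$
Then $F_\lambda\ge f$ and $F_\lambda(\frac{\lambda+\lambda^*}2)\le\frac12(f(\lambda)+f(\lambda^*))$. Minimizing $F_\lambda$ over the simplex therefore at least halves the error in $f$.

With the auxiliary variables $x=U\mu$, which satisfy $\|x\|\le1$, this minimization is a program of the above kind with $m,M=\tilde O(n)$. Given a $\nu$-solution, we take the positive part of $\mu$ and normalize it. The resulting point of the simplex minimizes $F_\lambda$ up to $\tilde O(n\nu)$.

Take $\nu$ polynomially small in $\delta/(dn)$. The initial error is $O(1)$, so $O(\log(2/\delta))$ steps, each of cost $\tilde O(dn+n^{5/2})$, reduce it to $\delta^2/16$. Then $\|A\lambda-x^*\|\le\delta E$. $\square$

**Proposition 4.** *The center of a $(1+\epsilon)$-approximation of* MEHB$(P)$ *can be computed deterministically in time $O(dn\sqrt{\log(n)/\eta})$, and with high probability in time*
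$$\tilde O\big(dn+\min\{n,d,1/\eta\}^{5/2}\big).$$

*Proof.* We apply Proposition 2. With the deterministic solver of (A), the costs of the calls form a geometric series, which sums to the first bound.

For the second bound, suppose first that $d\ge1/\eta'$. The randomized solver of (A) then takes $\tilde O(dn)$ time per call. Otherwise $\min\{n,d\}\le2\min\{n,d,1/\eta\}$, and we use Lemma 5. A union bound over the $O(\log(2/\eta))$ calls completes the proof. $\square$

In particular, the time is always $\tilde O(dn+\epsilon^{-5/2})$. If $n\ge d^{3/2}$ or $d\ge n^{3/2}$, it is $\tilde O(dn)$, with only polylogarithmic dependence on $1/\epsilon$.

## 4 Core-sets and clustering

### 4.1 Optimal core-sets

**Definition 4.** *A nonempty subset $S\subseteq P$ is an $\epsilon$-core-set if $\rho(c_S,P)\le(1+\epsilon)R^*$.*

We follow the plan of Bădoiu and Clarkson [3], who take a subset of largest radius and compare a simplex with its facets.

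**Proposition 5.** *For every integer $m\ge1$, some $S\subseteq P$ with $|S|\le m$ satisfies*
$$\rho(c_S,P)\le R^*+\operatorname{artanh}\frac{\operatorname{th}R^*}{m}.\tag{9}$$
*For a regular simplex with $m+1$ vertices, no such subset does better. Hence the worst-case size of a smallest $\epsilon$-core-set, over sets of radius $R^*$ in all dimensions, is $\lceil\operatorname{th}R^*/\operatorname{th}(\epsilon R^*)\rceil$.*

*Proof.* We begin with a computation. Let points $q_i$ lie at distance $R$ from a point $o$, in unit directions $u_i$. Let $\mu$ be a probability vector and $\bar u=\sum_i\mu_iu_i$. If $x$ lies at distance $t$ from $o$ in direction $e$, then by (2),
$$\sum_i\mu_i\operatorname{ch}\rho(x,q_i)=\operatorname{ch}R\operatorname{ch}t-\operatorname{sh}R\operatorname{sh}t\,\langle e,\bar u\rangle\ge\sqrt{1+(1-\|\bar u\|^2)\operatorname{sh}^2R}.\tag{10}$$
For $\bar u\ne0$, equality holds when $e=\bar u/\|\bar u\|$ and $\operatorname{th}t=\|\bar u\|\operatorname{th}R$.

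Let $S$ have the largest radius $\ell$ among subsets of at most $m$ points. Let $p\in P$ be farthest from $c_S$, at distance $D$. If $D\le\ell$, then (9) holds. Otherwise let $\ell'=\varphi(\ell,D)$, and let $R$ be the radius of $S'=S\cup\{p\}$. Lemma 1 gives $\ell<\ell'\le R\le R^*$, so $|S'|=m+1$.

Let $o=c_{S'}$. Choose probability weights $\lambda$ on $S'$, supported on points at distance $R$ from $o$, with $\sum_i\lambda_iu_i=0$. Some point has weight $\lambda_j\le1/(m+1)$. Delete it and normalize the other weights to obtain $\mu$. Then $\|\bar u\|=\lambda_j/(1-\lambda_j)\le1/m$.

The support of $\mu$ has at most $m$ points, so its radius is at most $\ell$. Evaluating (10) at its center gives
$$\operatorname{sh}^2\ell\ge(1-m^{-2})\operatorname{sh}^2R\ge(1-m^{-2})\operatorname{sh}^2\ell'.$$
By (5),
$$\operatorname{th}^2(D-\ell')=\frac{\operatorname{sh}^2\ell'-\operatorname{sh}^2\ell}{\operatorname{ch}^2\ell'}\le\frac{\operatorname{th}^2\ell'}{m^2}.$$
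Since $\ell'\le R^*$, this proves (9).

For the lower bound, take $m+1$ points at distance $R$ from $o$ with $\langle u_i,u_{i'}\rangle=-1/m$ for $i\ne i'$. Their radius is $R$, by (10) with uniform weights.

Let $S$ consist of $j\le m$ of these points, and let $\mu$ be uniform on $S$. Then $\|\bar u\|^2=(m-j+1)/(mj)$, which decreases with $j$. The point giving equality in (10) is equidistant from the points of $S$, so it is $c_S$. An omitted vertex $q$ has a direction $u$ with $\langle u,\bar u\rangle=-1/m$. Therefore
$$\operatorname{ch}\rho(c_S,q)=\operatorname{ch}t\,\Big(\operatorname{ch}R+\frac{\operatorname{sh}R\operatorname{th}R}m\Big),\qquad\operatorname{th}t=\|\bar u\|\operatorname{th}R.$$
This is smallest for $j=m$. In that case $\bar u=-u/m$, and the distance is $R+\operatorname{artanh}(\operatorname{th}(R)/m)$.

Finally, the right side of (9) is at most $(1+\epsilon)R^*$ exactly when $m\ge\operatorname{th}R^*/\operatorname{th}(\epsilon R^*)$. $\square$

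The optimal size never exceeds the Euclidean value $\lceil1/\epsilon\rceil$, which is recovered as $R^*\to0$. Two points suffice once $\epsilon R^*\ge\frac12\log3$.

### 4.2 $k$-center clustering and spherical normal distributions

Let $k\ge2$, and let $R_k>0$ be the least radius for which $k$ balls cover $P$. Put $\eta_k=\min\{1,\epsilon\max\{1,R_k\}\}$. We combine Proposition 1 with the branching scheme of [4] to improve the time $2^{O(k\log k\log(1/\epsilon)/\epsilon^2)}dn$ stated in [16].

**Proposition 6.** *A cover of $P$ by $k$ balls of radius $(1+\epsilon)R_k$ can be found in time $2^{O(k\log k\,(1/\eta_k+\log(1/\epsilon)))}dn$, which is at most $2^{O(k\log k/\epsilon)}dn$.*

*Proof.* We explore a tree whose nodes hold up to $k$ pairs $(c_j,\ell_j)$, starting from $(c_1,\ell_1)=(p_1,0)$. At each node, take the point $p\in P$ farthest from its nearest current center, and branch on $j\in\{1,\dots,k\}$. If pair $j$ does not yet exist, set it to $(p,0)$. Otherwise update it with $p$ by Lemma 1, discarding the branch if $\rho(c_j,p)\le\ell_j$.

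One branch always agrees with a fixed optimal clustering. While the covering radius on this branch exceeds $(1+\epsilon)R_k$, each update is an iteration of Algorithm 1 on one cluster, with $r=R_k$. So a suitable node occurs within depth $k(N(R_k,\epsilon)+1)$.

By (7), this depth is $O(k(1/\eta_k+\log\frac1\epsilon))$. A bound of that order can be computed from a $2$-approximation of $R_k$ [11]. We explore the tree to this depth, at cost $O(kdn)$ per node, and return the best node. $\square$

The Fisher metric of the family $\mathcal N(\mu,\sigma^2\mathrm I_d)$ is $(\|\mathrm d\mu\|^2+2d\,\mathrm d\sigma^2)/\sigma^2$. In the coordinates $(\mu/\sqrt{2d},\sigma)$, it is $2d$ times the metric of the hyperbolic upper half-space of dimension $d+1$. Propositions 4–6 thus apply to one-class and $k$-center clustering of spherical normal distributions, with Fisher radii divided by $\sqrt{2d}$.
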